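\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Linear Majorization: A Short Proof of Pion's Convergence\\via Norm Preservation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Shi et al.\ for Pion, an optimizer that trains a weight matrix by rotating it from both sides. Rotations keep the Frobenius norm fixed, and between matrices of equal norm the quadratic upper bound on a smooth loss becomes linear. A whole step is therefore controlled by the second derivative of one scalar function, which we bound by Cauchy--Schwarz. This gives the $\mathcal{O}(1/\sqrt{T})$ rate under the original hypotheses, with explicit constants that contain neither the dimensions nor a gradient bound. The proof takes about a page and needs no manifold theory and no expansion of a product of exponentials.
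\end{abstract}

\section{Introduction}

Controlling the singular values of weight matrices is one way to stabilize the training of large language models. Pion, proposed by Shi et al.~\cite{pion}, keeps them fixed by multiplying each weight matrix by orthogonal matrices on the left and on the right. Its main guarantee~\cite[Theorem~2.2]{pion} is an $\mathcal{O}(1/\sqrt{T})$ rate of convergence to stationarity under stochastic gradients. The original proof treats a rotation as an additive step plus an error. It multiplies out two truncated exponentials, and then estimates a six-term remainder and the squared length of the step, using uniform bounds on the gradients and on the rotation generators. We prove the same theorem without this computation. Two observations drive the argument:

\begin{itemize}
\item \textbf{Norm preservation makes the upper bound linear}: all iterates lie on one Frobenius sphere, where the quadratic term of the smoothness inequality merges into the linear term. It then suffices to follow a linear function along a rotation. The resulting estimate holds for rotations of any size, so finite noise variance is enough.
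\item \textbf{Descent controls its own constant}: the noise term of this estimate grows with the gradient norm. If the expected stationarity measure is large at every step, however, the expected loss keeps decreasing, and the initial gap bounds the expected gradient norm. This removes the gradient bound from the final constants.
\end{itemize}

The proof is inspired by two classical ideas: linear surrogates for norm-constrained problems~\cite{kiers,journee,breloy}, and Brockett's step-size estimate for linear functions of isospectral matrices~\cite{brockett}. The first reduces Pion with an arbitrary smooth loss to the situation treated by the second.

\section{Linear Majorization: A Short Route to Pion's Convergence}

\subsection{Background and Preliminaries}

We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\|\cdot\|_2$ for the spectral norm. Pairs of matrices carry the product inner product, so $\|(A,B)\|^2=\|A\|^2+\|B\|^2$. As in~\cite{pion}, the loss $f:\mathbb{R}^{m\times n}\to\mathbb{R}$ is differentiable, satisfies $f\ge f_{\inf}$, and is $L$-smooth for some $L>0$, meaning that
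\begin{equation}\label{eq:smooth}
f(X)\le f(W)+\ip{\nabla f(W)}{X-W}+\frac{L}{2}\|X-W\|^2\qquad\text{for all }W,X.
\end{equation}
Fix $W_0$, and put $\gamma=\|W_0\|_2$, $\Delta=f(W_0)-f_{\inf}$ and $G_t=\nabla f(W_t)$. At step $t$ the optimizer observes $G_t+\xi_t$, where $\E_t[\xi_t]=0$ and $\E_t\|\xi_t\|^2\le\sigma^2$, and $\E_t$ is the expectation given the past. The linear map
\[
\Omega_t(Z)=\big(ZW_t^\top-W_tZ^\top,\;\;W_t^\top Z-Z^\top W_t\big)
\]
sends a gradient to a pair of skew-symmetric matrices. Pion's update~\cite[Equation~(1)]{pion} is
\begin{equation}\label{eq:update}
(A_t,B_t)=-\eta\,\Omega_t(G_t+\xi_t),\qquad W_{t+1}=e^{A_t}\,W_t\,e^{B_t}.
\end{equation}
Both exponentials are orthogonal, so $\|W_t\|_2=\gamma$ for every $t$. In the notation of~\cite{pion}, $\Omega_t(G_t)=(G_t^{\mathrm{out}},G_t^{\mathrm{in}})$, and the quantity to be bounded is
\[
S_t=\|\Omega_t(G_t)\|^2=\|G_t^{\mathrm{in}}\|^2+\|G_t^{\mathrm{out}}\|^2 .
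\]

\subsection{A Linear Upper Bound on the Loss}

Our starting point is an identity on spheres. If $\|X\|=\|W\|$, then $\frac12\|X-W\|^2=-\ip{W}{X-W}$, and \eqref{eq:smooth} becomes
\begin{equation}\label{eq:linear}
\boxed{\,f(X)-f(W)\le\ip{\nabla f(W)-LW}{X-W}.\,}
\end{equation}
The length of the step has disappeared. In exchange, the gradient is shifted by $-LW$. This shift has no first-order effect, since the initial velocity of a rotation of $W$ is orthogonal to $W$.

\subsection{Consequences for Pion's Update Rule}

Applying Taylor's theorem to the right side of \eqref{eq:linear} gives the only estimate on rotations that we need. It is proved in Appendix~\ref{app:rotation}.

\begin{proposition}[Loss after a two-sided rotation]\label{prop:rotation}
Let $\|W\|_2\le\gamma$, $G=\nabla f(W)$ and $\Lambda=\gamma\|G\|+2L\gamma^2$. For all skew-symmetric $A\in\mathbb{R}^{m\times m}$ and $B\in\mathbb{R}^{n\times n}$, the matrix $X=e^AWe^B$ satisfies
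\begin{equation}\label{eq:rotation}
f(X)\le f(W)+\ip{G}{AW+WB}+\tfrac34\Lambda\big(\|A\|^2+\|B\|^2\big).
\end{equation}
\end{proposition}

Taking expectations in \eqref{eq:rotation} leads to the theorem of Shi et al., with explicit constants. Appendix~\ref{app:main} contains the proof.

\begin{theorem}[Pion's convergence with explicit constants]\label{thm:main}
Under the assumptions above, run \eqref{eq:update} for $T+1$ steps with $\eta=C/\sqrt{T+1}$, where $C>0$ is small enough that
\begin{equation}\label{eq:step}
\eta\big(\gamma\|G_t\|+2L\gamma^2\big)\le\tfrac12\qquad\text{almost surely for }0\le t\le T.
\end{equation}
Then
\[
\min_{0\le t\le T}\E\Big[\|G_t^{\mathrm{in}}\|^2+\|G_t^{\mathrm{out}}\|^2\Big]\le\frac{C_1+C_2}{\sqrt{T+1}},
\qquad
C_1=\frac{16\Delta}{C},\quad
C_2=96\,CL\gamma^4\sigma^2+144\,C^3L\gamma^6\sigma^4 .
\]
\end{theorem}

\begin{remark}[The original hypothesis implies \eqref{eq:step}]
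Shi et al.\ assume that their one-step descent coefficient is positive. This coefficient is~\cite[Appendix~B]{pion}
\[
c_\eta=\frac{\eta}{2}-\bar GK_\eta-2L\eta^2\gamma^2-2LK_\eta^2\bar B^2 ,
\]
where $\bar G$ bounds $\|G_t\|$, $\bar B$ bounds the generators, and $K_\eta\ge\gamma\eta^2$. Thus $c_\eta>0$ gives $\eta(\gamma\bar G+2L\gamma^2)<\frac12$, and Theorem~\ref{thm:main} contains \cite[Theorem~2.2]{pion}. The constants have the dependence asserted there, however close $c_\eta$ is to zero. Appendix~\ref{app:step} gives an explicit range of $C$ for which \eqref{eq:step} holds at every horizon.
\end{remark}

\begin{remark}[The truncated exponential]
The appendix of~\cite{pion} works with the second-order Taylor polynomial of the exponential, and assumes that the trajectory is bounded. Appendix~\ref{app:truncated} shows that Theorem~\ref{thm:main} also holds for that variant, with the same constants. This extension is not used in the main proof.
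\end{remark}

\section{Related Work and Concluding Remarks}

\textbf{Related work}. The theorem is due to Shi et al.~\cite{pion}, whose proof is the only one we know of for Pion. Their first-order identity and variance bound reappear, with proofs, in Step~1 of Appendix~\ref{app:main}. Summing an expected descent inequality is the method of Ghadimi and Lan~\cite{ghadimi}, and stochastic gradient descent on manifolds was analyzed by Bonnabel~\cite{bonnabel}.

The closest general route to the rate is to lift the problem to $\mathrm{O}(m)\times\mathrm{O}(n)$ and use the pullback inequality of Boumal, Absil and Cartis~\cite[Lemma~4 in the arXiv version]{bac}. That inequality rests on two separate estimates obtained by compactness, one for the displacement and one for its deviation from the tangent step. For one-sided rotations, Han, Poirion and Takeda~\cite[Lemma~5.2 and Theorem~5.13]{han} prove a stochastic rate from bounds on the gradient and Hessian. In both works, as in~\cite{pion}, the second-order constant contains a uniform gradient bound. Our argument needs no lift, and \eqref{eq:linear} replaces the two estimates by one.

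The tools we combine are known. Linear surrogates such as \eqref{eq:linear} underlie majorization and power-type algorithms~\cite{kiers,journee,breloy}, where the surrogate is optimized to define the next iterate. Here it is only evaluated at a given random iterate. The Cauchy--Schwarz bound on the second derivative of a linear function along an isospectral curve goes back to Brockett~\cite{brockett}; see also Smith~\cite{smith}, and Moore, Mahony and Helmke~\cite{moore} for related singular value algorithms. Inequality~\eqref{eq:self} below is standard~\cite[Lemma~1]{khaled}. Khaled and Richt\'arik~\cite[Lemma~2]{khaled} handle noise that grows with the optimality gap by a weighted sum, where we use a short induction.

\textbf{Concluding remarks}. Pion's convergence theorem follows from an identity on the sphere, one scalar Taylor estimate, and an induction on the expected loss. Spectrum preservation enters only through two norms. The Frobenius norm makes the upper bound linear, and the spectral norm keeps the dimensions out of $C_1$ and $C_2$.

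\newpage
\appendix
\begin{center}{\Large\bfseries Appendix}\end{center}

\section{The Loss Along a Two-Sided Rotation}\label{app:rotation}

\begin{proof}[Proof of Proposition~\ref{prop:rotation}]
The linear map $\D Z=AZ+ZB$ is skew-adjoint, and $e^{s\D}Z=e^{sA}Ze^{sB}$ preserves the Frobenius norm. Put $\varphi(s)=\ip{G-LW}{e^{s\D}W}$. By \eqref{eq:linear},
\[
f(X)-f(W)\le\varphi(1)-\varphi(0).
\]
Skew-adjointness gives $\ip{W}{\D W}=0$, so $\varphi'(0)=\ip{G}{AW+WB}$. Together with Cauchy--Schwarz, it also gives
\[
\varphi''(s)=-\ip{\D G-L\,\D W}{e^{s\D}\D W}\le\big(\|\D G\|+L\|\D W\|\big)\|\D W\|.
\]
Let $r=\|A\|+\|B\|$, so that $\|\D W\|\le\gamma r$. The nonzero singular values of a real skew-symmetric matrix come in equal pairs, so $\|A\|_2+\|B\|_2\le r/\sqrt2\le\frac34r$ and $\|\D G\|\le\frac34r\|G\|$. Hence $\varphi''\le\frac34\Lambda r^2$. Taylor's theorem and $r^2/2\le\|A\|^2+\|B\|^2$ give \eqref{eq:rotation}.
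\end{proof}

\section{Convergence Analysis}

\subsection{Proof of the Main Theorem}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Taking $X=W_t-G_t/L$ in \eqref{eq:smooth} and using $f(X)\ge f_{\inf}$ gives
\begin{equation}\label{eq:self}
\|G_t\|^2\le2L\big(f(W_t)-f_{\inf}\big).
\end{equation}
The iterates lie in a compact set, so $f(W_t)$ and $G_t$ are bounded and all expectations below are finite.

\emph{Step 1: one iteration.} Since $A_t$ and $B_t$ are skew-symmetric,
\[
\ip{G_t}{A_tW_t+W_tB_t}=\ip{G_tW_t^\top}{A_t}+\ip{W_t^\top G_t}{B_t}=\tfrac12\ip{\Omega_t(G_t)}{(A_t,B_t)},
\]
which has conditional mean $-\frac\eta2S_t$. Each component of $\Omega_t(\xi_t)$ has conditional mean zero and norm at most $2\gamma\|\xi_t\|$, so $\E_t\|(A_t,B_t)\|^2\le\eta^2(S_t+8\gamma^2\sigma^2)$. Put $\Lambda_t=\gamma\|G_t\|+2L\gamma^2$. Proposition~\ref{prop:rotation} and $\eta\Lambda_t\le\frac12$ give
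\begin{equation}\label{eq:descent}
\E_t[f(W_{t+1})]-f(W_t)
\le-\frac\eta2S_t+\frac34\eta^2\Lambda_t\big(S_t+8\gamma^2\sigma^2\big)
\le-\frac\eta8S_t+6\eta^2\gamma^2\sigma^2\Lambda_t .
\end{equation}

\emph{Step 2: all iterations.} Let $\delta_t=\E[f(W_t)]-f_{\inf}$, and set
\[
\mu=\min_{0\le t\le T}\E[S_t],\qquad
K=\gamma\sqrt{2L\Delta}+2L\gamma^2,\qquad
d=\frac\eta8\mu-6\eta^2\gamma^2\sigma^2K .
\]
Whenever $t\le T$ and $\delta_t\le\Delta$, inequality \eqref{eq:self} and Jensen's inequality give $\E[\Lambda_t]\le K$, and then \eqref{eq:descent} gives $\delta_{t+1}\le\delta_t-d$. If $d>0$, induction from $\delta_0=\Delta$ therefore yields $0\le\delta_{T+1}\le\Delta-(T+1)d$. So $d\le\Delta/(T+1)$ whatever the sign of $d$, that is,
\begin{equation}\label{eq:rate}
\mu\le\frac{8\Delta}{\eta(T+1)}+48\eta\gamma^2\sigma^2K
=\frac{8\Delta/C+48C\gamma^3\sigma^2\sqrt{2L\Delta}+96CL\gamma^4\sigma^2}{\sqrt{T+1}} .
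\end{equation}
By the AM--GM inequality, the middle term of the numerator is at most $8\Delta/C+144C^3L\gamma^6\sigma^4$.
\end{proof}

\subsection{Remarks on the Step Size}\label{app:step}

\begin{remark}[An explicit range for $C$]
Let $R=\|W_t-W_0\|\le2\|W_0\|$. By \eqref{eq:self} at times $t$ and $0$, and \eqref{eq:smooth} at $W_0$,
\[
\|G_t\|^2\le2L\Big(\Delta+R\sqrt{2L\Delta}+\frac L2R^2\Big)=\big(\sqrt{2L\Delta}+LR\big)^2 .
\]
Thus $\Lambda_t\le K+2L\gamma\|W_0\|$, and \eqref{eq:step} holds for every $T$ as soon as $C\,(K+2L\gamma\|W_0\|)\le\frac12$.
\end{remark}

\begin{remark}[A shortcut in this range]
For such $C$ we have $\Lambda_t\le1/(2C)$, and Step~2 can be skipped. Summing \eqref{eq:descent} directly gives
\[
\frac1{T+1}\sum_{t=0}^T\E[S_t]\le\frac{8\Delta/C+24\gamma^2\sigma^2}{\sqrt{T+1}} .
\]
Step~2 serves to cover every $C$ for which the descent coefficient is positive at the given horizon.
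\end{remark}

\begin{remark}[Exact gradients]
If $\sigma=0$, then \eqref{eq:rate} gives the rate $8\Delta/(\eta(T+1))$ for a constant step size. In this case $\eta K\le\frac12$ suffices: by induction, \eqref{eq:self} and \eqref{eq:descent} show that $\Lambda_t\le K$ and that the loss never increases.
\end{remark}

\section{Additional Results for the Truncated Exponential}\label{app:truncated}

Let $\mathcal{E}_2(A)=I+A+\frac12A^2$. For skew-symmetric $A$ we have $\mathcal{E}_2(A)^\top\mathcal{E}_2(A)=I+\frac14A^4$, so $\|\mathcal{E}_2(A)Z\|>\|Z\|$ unless $AZ=0$. A truncated step can therefore stay on the isospectral manifold only if $AW=WB=0$, in which case it agrees with the exact step. Theorems~B.7 and~B.11 of~\cite{pion} let the iterates leave the manifold, and assume bounds on the weights, gradients and generators. The next proposition covers this setting without the bound on the generators.

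\begin{proposition}[Truncated update]
Inequality~\eqref{eq:rotation} also holds for $X=\mathcal{E}_2(A)\,W\,\mathcal{E}_2(B)$, provided that $\|X\|_2\le\gamma$. Consequently, Theorem~\ref{thm:main} holds for the update $W_{t+1}=\mathcal{E}_2(A_t)W_t\mathcal{E}_2(B_t)$, with $\gamma$ any constant such that $\|W_t\|_2\le\gamma$ almost surely for $0\le t\le T+1$.
\end{proposition}

\begin{proof}
Put $\rho=\sqrt{17/16}$. The scalar inequality $1+u/4\le\rho^2(1+u^2/4)$ follows from $(u-\frac12)^2\ge0$. Applied to the eigenvalues of $-A^2$, it gives
\[
(I+\tfrac12A)^\top(I+\tfrac12A)\preceq\rho^2\,\mathcal{E}_2(A)^\top\mathcal{E}_2(A).
\]
Also $I\preceq\mathcal{E}_2(A)^\top\mathcal{E}_2(A)$. Hence $\|(I+\frac12A)Z\|_2\le\rho\|\mathcal{E}_2(A)Z\|_2$ and $\|Z\|_2\le\|\mathcal{E}_2(A)Z\|_2$ for every $Z$. By transposition, the same bounds hold for multiplication on the right.

Let $Y=W\mathcal{E}_2(B)$ and $r=\|A\|+\|B\|$. Then $\|Y\|_2\le\|X\|_2\le\gamma$, and
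\[
\|Y-W\|=\|W(I+\tfrac12B)B\|\le\rho\gamma\|B\|,\qquad
\|X-Y\|=\|A(I+\tfrac12A)Y\|\le\rho\gamma\|A\| .
\]
So $\|X-W\|\le\rho\gamma r$. Using $\|A\|_2\le\|A\|/\sqrt2$ and $\|B\|_2\le\|B\|/\sqrt2$, we also get
\[
\|X-W-AW-WB\|=\big\|\tfrac12A^2Y+A(Y-W)+\tfrac12WB^2\big\|\le\frac{\rho\gamma r^2}{2\sqrt2}.
\]
Inserting both bounds in \eqref{eq:smooth} gives
\[
f(X)\le f(W)+\ip{G}{AW+WB}+\Big(\frac{\rho}{\sqrt2}\,\gamma\|G\|+\rho^2L\gamma^2\Big)\frac{r^2}{2}.
\]
This implies \eqref{eq:rotation}, because $\rho/\sqrt2\le\frac34$ and $\rho^2\le\frac32$. The proof in Appendix~\ref{app:main} uses the exponential only through \eqref{eq:rotation} and $\|W_t\|_2\le\gamma$, so it applies unchanged.
\end{proof}

\section{Limitations}

Like the theorem it reproves, Theorem~\ref{thm:main} concerns the bilateral update without momentum or RMS scaling, and measures stationarity only along the isospectral manifold. The constants $C_1$ and $C_2$ contain no gradient bound, but the admissible step size depends on the size of the gradient, as it does in~\cite{pion}. For the truncated update, the bound on $\|W_t\|_2$ remains an assumption.

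\end{document}
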